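# The Depth of Likelihood Traps in Gaussian-Spherical Restricted Boltzmann Machines without Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum likelihood training of the restricted Boltzmann machine with $N_v$ Gaussian visible units of unit variance, a hidden vector on the sphere of radius $\sqrt{N_h}$, and no biases. The data are bounded and otherwise arbitrary, and all results hold at finite size. Local maxima of the log likelihood $\mathcal L$ are global for every dataset if and only if $N_h\ge N_v$. For all $N_v$ and all $N_h\ge2$, every local maximum $W$ satisfies $\mathcal L(W)\ge\mathcal L(W')-\|W'\|_F^2/(2N_h-2)$ for every other weight matrix $W'$. The constant is best possible when $N_v\ge2N_h$, and has the right order whenever $N_v>N_h$. Hence, for data of squared norm $O(N_h)$, the traps of the likelihood have depth $O(1)$, although the likelihood itself can be extensive. Gradient flow attains these guarantees from almost every initial condition. Finally, for such data with a few macroscopic principal components and a bounded remaining spectrum, we prove that at every local maximum exactly that many modes condense. They lie at mutual distances $O(1/N_h)$ and are detached from the other modes, as Decelle and Furtlehner observed numerically.

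## 1 Introduction

Generative models with hidden variables are usually trained by climbing a likelihood which is not concave. It is then difficult to say where the ascent stops, or how much better another run could have done. The difficulty is real even in small models. A balanced mixture of two Gaussians behaves well on infinitely many data drawn from the model [1], but with three components there are arbitrarily bad local maxima [2].

Statistical physics has approached this question mainly through the restricted Boltzmann machine (RBM) [3, 4]. Mean-field analyses describe how singular modes of the weight matrix grow during learning [5], and how the machine crosses a sequence of phase transitions [6]. Rigorous high-dimensional asymptotics are available for a bounded number of hidden units and data from a spiked covariance model [7]. For the fully visible spherical Boltzmann machine, whose likelihood is concave, there is now a detailed large-size theory of training [8]. With hidden units and arbitrary data, the classical solved case is the purely Gaussian one, which reduces to principal component analysis [9, 10].

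Decelle and Furtlehner [11] introduced a nonlinear RBM which remains accessible to exact computation. Its visible layer is Gaussian and its hidden layer lies on a sphere. They computed its partition function, described its condensation transition, and integrated the learning equations numerically. The runs ended with a few condensed modes, almost degenerate and detached from the bulk. Their analysis leaves open whether learning can get trapped, and whether this final state is general. The model is sometimes regarded as reducing to a singular value decomposition [7]. Its partition function does, but its likelihood depends on the whole data distribution, and we shall see that it has spurious local maxima.

In this paper we determine how deep they can be. We take zero biases, as in the learning experiments of [11], unit visible variance, and any bounded data. The main result is that for $N_h\ge2$ every local maximum $W$ of the log likelihood per sample obeys

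$$
\mathcal L(W)\ \ge\ \max_{W'}\Big\{\mathcal L(W')-\frac{\|W'\|_F^2}{2(N_h-1)}\Big\}. \tag{1}
$$

Thus the worst local maximum is at least as high as the global optimum of the problem with weight decay $1/(N_h-1)$. The penalty can be dropped exactly when $N_h\ge N_v$, and it cannot be reduced at all when $N_v\ge2N_h$. For a single Ising hidden unit and $N_v\ge2$, no finite penalty suffices. To our knowledge this is the first sharp bound of this kind, valid for arbitrary data, for an RBM with a non-Gaussian hidden layer.

The proof rests on two forms of convexity. The data term is concave in $WW^T$, because the Bessel function that appears in [11] has only imaginary zeros. The log partition function is convex in $W^TW$, which has the same nonzero spectrum.

We also borrow two ideas from low-rank semidefinite programming. Rank-deficient local optima are global [12, 13]. Averaging the second-order condition over columns gives errors of order one over the rank, as in the Grothendieck-type inequalities of Montanari [14] and of Mei, Misiakiewicz, Montanari and Oliveira [15]. Those inequalities compare a local optimum with a relaxation of unrestricted rank. No such comparison is available here, since a machine with few hidden units must discard principal components. We compare machines of the same size, using the order in which their modes are occupied.

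Section 2 defines the model. Section 3 proves (1) and extends it to several spheres with shared weights. Section 4 constructs the deepest traps, and adds that a relative loss of order $1/N_h$ is unavoidable in polynomial time unless P = NP. Section 5 treats the convergence of learning and the spectrum of the trained machine. Two technical proofs are given in the appendices.

## 2 Model definition

### 2.1 Measure and likelihood

Write $n=N_v$ and $m=N_h$. Let $\omega$ be the uniform probability measure on $\{\sigma\in\mathbb R^m:|\sigma|^2=m\}$. For $W\in\mathbb R^{n\times m}$ the machine is the measure

$$
p_W(ds,d\sigma)\propto\exp\big(-\tfrac12|s|^2+s^TW\sigma\big)\,ds\,\omega(d\sigma).
$$

The radius is a free parameter in [11], but changing it only rescales $W$. For $m=1$ the hidden layer is one Ising spin. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

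For $y\in\mathbb R^m$ and a symmetric $m\times m$ matrix $K$, define

$$
\psi(|y|^2)=\log\int e^{y\cdot\sigma}\,\omega(d\sigma),\qquad
\Phi(K)=\log\int e^{\sigma^TK\sigma/2}\,\omega(d\sigma).
$$

The function $\Phi$ is convex and depends only on the eigenvalues of $K$.

The data are any compactly supported probability measure on $\mathbb R^n$, for instance the empirical measure of a finite dataset. Their average is denoted by $\langle\cdot\rangle_{\rm Data}$, and $C=\langle ss^T\rangle_{\rm Data}$. The log likelihood per sample, normalized by $\mathcal L(0)=0$, is

$$
\mathcal L(W)=\big\langle\psi(|W^Ts|^2)\big\rangle_{\rm Data}-\Phi(W^TW).
$$

It is real analytic, and invariant under $W\mapsto WO$ for orthogonal $O$. We have $\psi(|y|^2)\le\sqrt m\,|y|$, and Jensen's inequality gives $\Phi(K)\ge\frac12\operatorname{tr}K$. Therefore

$$
\mathcal L(W)\le\sqrt m\,\langle|s|\rangle_{\rm Data}\|W\|_F-\tfrac12\|W\|_F^2, \tag{2}
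$$

and the maximum $\mathcal L^*$ is attained. The visible marginal is a mixture of unit Gaussians, so its density is at most $(2\pi)^{-n/2}$. This gives

$$
0\le\mathcal L^*\le\tfrac12\langle|s|^2\rangle_{\rm Data}. \tag{3}
$$

**Lemma 1.** *Put $a=2\psi'$ and $b=-4\psi''$. For $t\ge0$,*

$$
0<b(t)\le1,\qquad t\,b(t)\le a(t),\qquad t\,a(t)^2+m\,a(t)-t\,b(t)=m. \tag{4}
$$

*In particular $\psi$ is strictly concave. Moreover $t\,a(t)^2\le m$ and $(1+\sqrt{t/m})^{-1}\le a(t)\le1$.*

*Proof.* With $\nu=m/2-1$ and $x=\sqrt{mt}$ we have $e^{\psi(t)}=\Gamma(\nu+1)(2/x)^\nu I_\nu(x)$. For $\nu>-1$ the zeros of $J_\nu$ are real. If $j_k$ are the positive ones, the product formula [16, Ch. XV] gives

$$
\psi(t)=\sum_{k\ge1}\log\big(1+mt/j_k^2\big).
$$

Hence $a$ and $b$ are positive and decreasing.

Under the probability measure proportional to $e^{y\cdot\sigma}\omega(d\sigma)$, with $|y|^2=t$, the vector $\sigma$ has mean $ay$ and covariance $aI-byy^T$. Positivity of the covariance gives $tb\le a$. The constraint $|\sigma|^2=m$ gives $ta^2\le m$ and the identity in (4). This identity and its derivative at $t=0$ give $a(0)=1$ and $b(0)=2/(m+2)$. Finally, $1\le a+ta^2/m\le a+a\sqrt{t/m}$. ∎

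### 2.2 Response functions and stable points

Let $\langle\cdot\rangle_{\rm RBM}$ be the average under $p_W$, and abbreviate $t=|W^Ts|^2$. Learning is governed by two matrices,

$$
M=\langle a(t)\,ss^T\rangle_{\rm Data},\qquad S=\langle\sigma\sigma^T\rangle_{\rm RBM}.
$$

Direct differentiation gives the gradient and the second derivative in a direction $X$:

$$
\nabla\mathcal L=MW-WS, \tag{5}
$$

$$
\mathcal L''[X]=\operatorname{tr}(X^TMX)-\operatorname{tr}(XSX^T)-\big\langle b(t)(s^TXW^Ts)^2\big\rangle_{\rm Data}-\operatorname{Var}_{\rm RBM}(\sigma^TW^TX\sigma). \tag{6}
$$

We call $W$ *stable* if $\nabla\mathcal L=0$ and $\mathcal L''[X]\le0$ for all $X$. Every local maximum is stable.

After a rotation of the hidden space we may assume that

$$
W^TW=\operatorname{diag}(\lambda_1,\dots,\lambda_m),\qquad\lambda_\alpha=w_\alpha^2,\qquad w_1\ge\dots\ge w_m\ge0.
$$

If $W$ has rank $r$, its nonzero columns are then $w_\alpha u_\alpha$ for $\alpha\le r$, with orthonormal $u_\alpha$. By sign symmetry $S$ is diagonal. Its entries $S_\alpha>0$ are the *occupations* of the modes, and $\sum_\alpha S_\alpha=m$.

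**Lemma 2.** *For $\alpha<\beta$,*

$$
S_\alpha-S_\beta=(\lambda_\alpha-\lambda_\beta)\langle\sigma_\alpha^2\sigma_\beta^2\rangle_{\rm RBM},\qquad(\lambda_\alpha-\lambda_\beta)S_\beta\le2.
$$

*In particular $S_1\ge\dots\ge S_m$.*

*Proof.* The case $\lambda_\alpha=\lambda_\beta$ follows by symmetry. Otherwise, condition on the other hidden coordinates and write $(\sigma_\alpha,\sigma_\beta)=\ell(\cos\frac\vartheta2,\sin\frac\vartheta2)$. The angle has weight $e^{x\cos\vartheta}$, where $x=(\lambda_\alpha-\lambda_\beta)\ell^2/4$. Integration by parts gives $\langle\cos\vartheta\rangle=x\langle\sin^2\vartheta\rangle$. Multiplying by $\ell^2$ and averaging proves the identity.

Put $\chi=\langle\cos\vartheta\rangle\in[0,1]$. In Lemma 1 with $m=2$ and $t=x^2/2$ we have $\chi=ax/2$. The inequality $ta^2+2a\ge2$ then reads $x(1-\chi^2)\le2\chi$, so $x(1-\chi)\le1$. The conditional mean of $(\lambda_\alpha-\lambda_\beta)\sigma_\beta^2$ is $2x(1-\chi)\le2$. ∎

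## 3 Properties of the likelihood landscape

### 3.1 Depth of the local maxima

**Theorem 1.** *Let $W$ be a stable point, for any compactly supported data.*

1. *If $m\ge2$, then for every $W'\in\mathbb R^{n\times m}$,*
$$
\mathcal L(W')-\mathcal L(W)\le\frac{\|W'\|_F^2}{2(m-1)}.
$$
2. *If $\operatorname{rank}W<m$, or if the data span a subspace of dimension at most $m$, then $W$ is a global maximum.*
3. *If $m\ge n$, all stable points are global maxima and have the same $WW^T$. They therefore define the same visible distribution.*

*Proof.* **Step 1: a tangent inequality.** Let $\lambda'_1\ge\dots\ge\lambda'_m$ be the eigenvalues of $W'^TW'$. Let $\mu_1\ge\mu_2\ge\dots$ be those of $M$, with $\mu_\alpha=0$ for $\alpha>n$. Concavity of $\psi$ and von Neumann's trace inequality give

$$
\big\langle\psi(|W'^Ts|^2)-\psi(|W^Ts|^2)\big\rangle_{\rm Data}
\le\tfrac12\operatorname{tr}M(W'W'^T-WW^T)
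\le\tfrac12\sum_{\alpha=1}^m\lambda'_\alpha\mu_\alpha-\tfrac12\operatorname{tr}(W^TMW).
$$

The function $\Phi$ is spectral and convex, with gradient $S/2$. Hence

$$
\Phi(W'^TW')-\Phi(W^TW)=\Phi(\operatorname{diag}\lambda')-\Phi(\operatorname{diag}\lambda)\ge\tfrac12\sum_\alpha(\lambda'_\alpha-\lambda_\alpha)S_\alpha.
$$

Subtracting and using (5), we obtain for any $W$, stable or not,

$$
\mathcal L(W')-\mathcal L(W)\le\tfrac12\sum_{\alpha=1}^m\lambda'_\alpha(\mu_\alpha-S_\alpha)-\tfrac12\operatorname{tr}(W^T\nabla\mathcal L). \tag{7}
$$

**Step 2: the first-order condition.** When the gradient vanishes, (5) says that

$$
Mu_\alpha=S_\alpha u_\alpha\qquad(\alpha\le r). \tag{8}
$$

So $V=\ker W^T$, the space of visible directions ignored by the machine, is invariant under $M$. Let $\mu_\perp$ be the largest eigenvalue of $M$ on $V$, with $\mu_\perp=0$ if $V=\{0\}$. At most $\alpha-1$ eigenvalues of $M$ exceed $\max(S_\alpha,\mu_\perp)$. Therefore (7) gives

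$$
\mathcal L(W')-\mathcal L(W)\le\tfrac12\sum_{\alpha=1}^m\lambda'_\alpha\delta_\alpha,\qquad\delta_\alpha=(\mu_\perp-S_\alpha)_+. \tag{9}
$$

By Lemma 2, $\delta_1\le\dots\le\delta_m$. If $V=\{0\}$ they all vanish and $W$ is a global maximum. We may thus assume $V\ne\{0\}$.

**Step 3: the second-order condition.** Let $v\in V$ be a unit eigenvector for $\mu_\perp$, and take $X=ve_\alpha^T$ in (6). Since $W^TX=0$, the variance term vanishes. Stability gives

$$
\mu_\perp-S_\alpha\le\beta_\alpha:=\big\langle b(t)\,(v\cdot s)^2\,(W^Ts)_\alpha^2\big\rangle_{\rm Data}. \tag{10}
$$

Each $\beta_\alpha$ is nonnegative, so $\delta_\alpha\le\beta_\alpha$. Summing over $\alpha$ and using $tb\le a$,

$$
\sum_\alpha\delta_\alpha\le\sum_\alpha\beta_\alpha=\big\langle t\,b(t)(v\cdot s)^2\big\rangle_{\rm Data}\le v^TMv=\mu_\perp. \tag{11}
$$

On the other hand $\sum_\alpha\delta_\alpha\ge m\mu_\perp-\operatorname{tr}S$. For $m\ge2$ it follows that

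$$
\mu_\perp\le\frac{\operatorname{tr}S}{m-1}=\frac m{m-1}. \tag{12}
$$

**Step 4: conclusion.** The sequences $\lambda'_\alpha$ and $\delta_\alpha$ are oppositely ordered. Chebyshev's sum inequality, together with (11) and (12), gives

$$
\sum_\alpha\lambda'_\alpha\delta_\alpha\le\frac1m\sum_\alpha\lambda'_\alpha\sum_\alpha\delta_\alpha\le\frac{\|W'\|_F^2}{m-1}.
$$

With (9) this proves part 1.

If $r<m$, the last column of $W$ is zero. Then $\beta_m=0$, so every $\delta_\alpha$ vanishes. If $r=m$ and the data span at most $m$ dimensions, (8) shows that $u_1,\dots,u_m$ form a basis of that span. Then $\mu_\perp=0$, and again every $\delta_\alpha$ vanishes. This proves part 2.

For $m\ge n$, the matrices $W^TW$ and $WW^T\oplus0_{m-n}$ have the same spectrum. Hence

$$
\mathcal L(W)=F(WW^T),\qquad F(J)=\langle\psi(s^TJs)\rangle_{\rm Data}-\Phi(J\oplus0). \tag{13}
$$

Both terms of $F$ are concave on the cone $J\succeq0$. Suppose two maximizers differ by $D\neq0$. Both terms are then affine on the segment joining them. For the second term this forces $\sigma^T(D\oplus0)\sigma$ to be constant on the sphere, so $m=n$ and $D=cI$ with $c\ne0$. Strict concavity of $\psi$ then forces $s=0$ on the data. But in that case $F$ has slope $-cm/2\ne0$ along the segment, a contradiction. This proves part 3. ∎

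By (8), a trained machine diagonalizes the reweighted covariance $M$, which depends on the machine itself. A trap requires an ignored direction whose reweighted variance exceeds that of some retained mode. Inequality (11) bounds the *sum* of these excesses over all retained modes, which is why traps are shallow.

### 3.2 Thermodynamic scaling

Appendix A shows that every critical point satisfies

$$
\tfrac12\|W\|_F^2\le\mathcal L(W)+\sqrt{2(m+1)\mathcal L(W)}. \tag{14}
$$

Take for $W'$ a global maximum in Theorem 1, and apply (14) to it. Together with (3), this removes the weights from the bound.

**Corollary 1.** *For $m\ge2$, every stable point satisfies*

$$
\mathcal L^*-\mathcal L(W)\le\frac{\mathcal L^*+\sqrt{2(m+1)\mathcal L^*}}{m-1}. \tag{15}
$$

*If $\mathcal L^*\ge m$, the relative loss is at most $(1+\sqrt3)/(m-1)$. If $\langle|s|^2\rangle_{\rm Data}\le\rho^2m$, then $\mathcal L^*-\mathcal L(W)\le\rho^2+3\rho$.*

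The last case covers the usual limit in which $n/m$ is fixed and the entries of the data are of order one. Whatever the data, all local maxima then have the same likelihood per unit, up to $O(1/m)$.

### 3.3 Several spheres with shared weights

The proof of Theorem 1 does not need the partition function to be solvable. Consider visible vectors $s_i\in\mathbb R^n$ and $N$ hidden vectors $\sigma_j$, each with prior $\omega$. Let the Boltzmann weight be

$$
\exp\Big(-\tfrac12\sum_i|s_i|^2+\sum_{i,j}\Gamma_{ij}\,s_i^TW\sigma_j\Big),
$$

where $\Gamma$ is a fixed real matrix, for instance a convolution kernel. Only $W$ is learned.

**Proposition 1.** *In this model, for compactly supported data and $m\ge2$, every stable $W$ and every $W'$ satisfy*

$$
\mathcal L(W')-\mathcal L(W)\le N\|\Gamma\|^2\,\frac{\|W'\|_F^2}{2(m-1)}.
$$

*If $m\ge n$, every stable point is a global maximum.*

*Proof.* Put $\tilde s_j=\sum_i\Gamma_{ij}s_i$ and $\tilde\sigma_i=\sum_j\Gamma_{ij}\sigma_j$. The data term is $\sum_j\langle\psi(|W^T\tilde s_j|^2)\rangle_{\rm Data}$, so $M$ and $\beta_\alpha$ become sums over $j$. The function $\Phi$ is replaced by

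$$
\log\int\exp\Big(\tfrac12\sum_i\tilde\sigma_i^TK\tilde\sigma_i\Big)\,d\omega^{\otimes N},
$$

which is again convex and spectral. Its gradient is $S/2$, with $S=\sum_i\langle\tilde\sigma_i\tilde\sigma_i^T\rangle_{\rm RBM}$.

At diagonal $K$ this matrix is diagonal. Its entries are ordered like the $\lambda_\alpha$, as holds for the gradient of any symmetric convex function. Along $X=ve_\alpha^T$ the matrix $W^TW$ changes by exactly $\varepsilon^2e_\alpha e_\alpha^T$, so (10) is unchanged. Steps 1–4 now apply, with $\operatorname{tr}S\le\|\Gamma\|^2Nm$ in (12). If $m\ge n$, either $r<m$ or $V=\{0\}$, and all $\delta_\alpha$ vanish. ∎

From now on we return to a single sphere.

## 4 Strong signal regime

### 4.1 Limit of the likelihood

Assume $n\ge m$. For $0<\varepsilon<1$, the unit sphere is covered by at most $(3/\varepsilon)^m$ caps of Euclidean radius $\varepsilon$. Each cap therefore has measure at least $e^{-c_\varepsilon}$, where $c_\varepsilon=m\log(3/\varepsilon)$. Restricting the integrals to the best cap gives

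$$
\begin{aligned}
(1-\varepsilon)\sqrt m\,|y|-c_\varepsilon&\le\psi(|y|^2)\le\sqrt m\,|y|,\\
(1-\varepsilon)\tfrac m2\|W\|^2-c_\varepsilon&\le\Phi(W^TW)\le\tfrac m2\|W\|^2.
\end{aligned} \tag{16}
$$

Let $\mathcal L_R$ be the likelihood of the data multiplied by $R$. By (16), as $R\to\infty$,

$$
R^{-2}\mathcal L_R(RW)\longrightarrow\mathcal L_\infty(W)=\sqrt m\,\langle|W^Ts|\rangle_{\rm Data}-\tfrac m2\|W\|^2,
$$

uniformly on compact sets.

For an orthogonal projector $P$ of rank $m$, put $f(P)=\langle|Ps|\rangle_{\rm Data}$. Maximizing $f$ is the robust variant of principal component analysis known as R1-PCA (see [17]). If the range of $P$ contains that of $W$, then

$$
\mathcal L_\infty(W)\le\sqrt m\,\|W\|f(P)-\tfrac m2\|W\|^2\le\tfrac12f(P)^2. \tag{17}
$$

**Lemma 3.** *Let $P_0$ be a strict local maximum of $f$, with $P_0CP_0$ of rank $m$. For large $R$, the function $\mathcal L_R$ has a local maximum $W_R$ such that $R^{-2}\mathcal L_R(W_R)\to f(P_0)^2/2$.*

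*Proof.* On the compact set $\mathcal O=\{W:WW^T=f(P_0)^2P_0/m\}$ we have $\mathcal L_\infty=f(P_0)^2/2$. In a small closed neighbourhood $\mathcal N$ of $\mathcal O$, every $W$ has rank $m$ and a range projector $P$ close to $P_0$. So (17) gives $\mathcal L_\infty\le f(P_0)^2/2$ on $\mathcal N$.

Equality requires $P=P_0$, $\|W\|=f(P_0)/\sqrt m$ and $\operatorname{tr}C(\|W\|^2P_0-WW^T)=0$. The matrix in parentheses is positive semidefinite and supported in the range of $P_0$, so it must vanish. Thus equality holds only on $\mathcal O$. By uniform convergence, for large $R$ the maximum of $W\mapsto\mathcal L_R(RW)$ over $\mathcal N$ is attained in the interior, and its value has the stated limit. ∎

### 4.2 The deepest traps

Let $\gamma(n,m)$ be the least $\gamma\in[0,\infty]$ such that

$$
\mathcal L(W)\ge\mathcal L(W')-\tfrac\gamma2\|W'\|_F^2
$$

for every finite dataset in $\mathbb R^n$, every local maximum $W$ and every $W'$.

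**Theorem 2.** *For $m\ge2$,*

$$
\begin{aligned}
&\gamma(n,m)=0&&\text{if }n\le m,\\
&\frac1m\Big(1-\frac1{2(n-m)}\Big)\le\gamma(n,m)\le\frac1{m-1}&&\text{if }m<n<2m,\\
&\gamma(n,m)=\frac1{m-1}&&\text{if }n\ge2m.
\end{aligned}
$$

*For $m=1$ and $n\ge2$, $\gamma(n,1)=\infty$. Moreover, if $n\ge2m$ and $\varepsilon>0$, some finite dataset has a local maximum with $\mathcal L(W)<(1-1/m+\varepsilon)\mathcal L^*$.*

*Proof.* The upper bounds are Theorem 1. Let $n>m$ and $k=\min(m,n-m)$, and write $s=(x,y)\in\mathbb R^m\times\mathbb R^{n-m}$. Fix $\xi>1$ and a rational $p\in(0,1]$, with $p=1$ if and only if $k=m$. The data are of two kinds. All signs are independent and uniform, and unspecified coordinates are zero.

- With probability $p$: $x_i=\pm1/\sqrt k$ and $y_i=\pm\xi/\sqrt k$ for $i\le k$.
- With probability $1-p$: $x_i=\pm1/\sqrt{m-k}$ for $k<i\le m$.

This is a finite dataset, with repetitions, on which $|x|=1$. Let $P_0$ project on the $x$ coordinates, so that $f(P_0)=1$. Nearby projectors $P_A$ have as range the graph of a small matrix $A:\mathbb R^m\to\mathbb R^{n-m}$, and

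$$
|P_As|^2=(x+A^Ty)^T(I+A^TA)^{-1}(x+A^Ty).
$$

Expand the square root. The linear term averages to zero, and

$$
f(P_A)=1+\tfrac12\big\langle|A^Ty|^2-|Ax|^2-(y^TAx)^2\big\rangle_{\rm Data}+O(\|A\|^3).
$$

By independence of the signs, the average is a diagonal quadratic form in the entries $A_{ji}$. The coefficient of $A_{ji}^2$ is

$$
\begin{cases}
\dfrac pk\Big(\xi^2\big(1-\tfrac1k\big)-1\Big)&j\le k,\ i\le k,\\[2mm]
\dfrac{p\xi^2}k-\dfrac{1-p}{m-k}&j\le k,\ i>k,\\[2mm]
-\langle x_i^2\rangle_{\rm Data}&j>k.
\end{cases} \tag{18}
$$

Whenever these are all negative, Lemma 3 gives local maxima with $R^{-2}\mathcal L_R(W_R)\to1/2$.

Let $P_1$ project on $y_1,\dots,y_k,x_{k+1},\dots,x_m$, so that $f(P_1)=1+p(\xi-1)$. Compare $W_R$ with a matrix $W'$ such that $W'W'^T=R^2w^2P_1$. In the limit $R\to\infty$, any admissible finite $\gamma$ satisfies

$$
\tfrac12\ge\sqrt m\,wf(P_1)-\tfrac m2(1+\gamma)w^2.
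$$

Optimizing over $w$ yields $\gamma\ge f(P_1)^2-1$. It remains to choose the parameters.

*Case $k=m$.* Here $p=1$, and (18) is negative as soon as $\xi^2(1-1/m)<1$. Since $f(P_1)=\xi$, we get $\gamma\ge1/(m-1)$ for $m\ge2$, and $\gamma=\infty$ for $m=1$. Also $\limsup_R\mathcal L_R(W_R)/\mathcal L_R^*\le\xi^{-2}$, which can be taken arbitrarily close to $1-1/m$.

*Case $2\le k<m$.* Take $p=(k-1)/(m-1)$. Then (18) is negative for $\xi^2<k/(k-1)$. Letting $\xi^2$ increase to this value,

$$
\gamma\ge2p(\xi-1)=\frac1{m-1}\Big(1-\frac{\xi^2-1}{(\xi+1)^2}\Big)\ge\frac1{m-1}\Big(1-\frac1{2k}\Big).
$$

*Case $k=1<m$.* Take $\xi=2$ and $p=1/(4m)$. Then (18) is negative, and $\gamma\ge2p=1/(2m)$. ∎

### 4.3 A computational barrier

One may ask whether some other algorithm avoids the loss of order $1/m$. For $m=1$, maximizing $f$ amounts to computing an $\ell_2\to\ell_1$ norm, which is known to be NP-hard (see [18]). Padding that problem with $m-1$ axes transfers the hardness to the likelihood.

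**Proposition 2.** *Fix $m\ge1$, and let $n$ be part of the input. It is NP-hard to compute a number between $(1-10^{-4}/m)\mathcal L^*$ and $\mathcal L^*$. This holds even for datasets with polynomially bounded integer entries and $\mathcal L^*\ge m$.*

*Proof.* By Håstad's theorem [19], given a multigraph and $T\ge1$, it is NP-hard to distinguish $\mathrm{MaxCut}\ge T$ from $\mathrm{MaxCut}\le0.95\,T$. Let $z_i$ be the row of the signed incidence matrix at vertex $i$. Then

$$
g:=\max_{|w|=1}\sum_i|w\cdot z_i|=\max_{\epsilon_i=\pm1}\Big|\sum_i\epsilon_iz_i\Big|=2\sqrt{\mathrm{MaxCut}}.
$$

Add $m-1$ new axes $e_j$. Take as data the $z_i$ and the $\ell e_j$, where $\ell=\lceil200\sqrt T\rceil$. Let $H$ be the maximum of $\sum_s|Ps|$ over projectors of rank $m$. Clearly $H\ge g+\ell(m-1)$.

Conversely, the range of any such $P$ contains a unit vector $w$ orthogonal to all $e_j$. The block $E$ of $P-ww^T$ on the graph coordinates is positive semidefinite, with trace $\delta=\sum_j(1-P_{jj})$. If $\zeta$ is a centred Gaussian vector with covariance $E$, then

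$$
\sum_i\sqrt{z_i^TEz_i}=\sqrt{\pi/2}\ \mathbb E\sum_i|\zeta\cdot z_i|\le g\sqrt{\pi\delta/2}.
$$

Also $\sum_j\sqrt{P_{jj}}\le m-1-\delta/2$. Maximizing over $\delta$ gives $H\le g+\ell(m-1)+\pi g^2/(4\ell)$.

In the two cases we thus have $H\ge2\sqrt T+\ell(m-1)$ and $H\le1.97\sqrt T+\ell(m-1)$. The ratio of these thresholds is at most $1-1.4\cdot10^{-4}/m$.

Finally, $f^*=\max f$ is $H$ divided by the number of samples, and (16) gives

$$
(1-\varepsilon)^2\frac{f^{*2}}2-c_\varepsilon\le\mathcal L^*\le\frac{f^{*2}}{2(1-\varepsilon)}+c_\varepsilon.
$$

Take $\varepsilon=10^{-6}/m$. We may assume that the graph has an edge, so that $H\ge2$. Multiplying the data by a polynomially bounded integer then ensures $f^{*2}\ge2c_\varepsilon/\varepsilon$. Now $\mathcal L^*\ge m$, and $\mathcal L^*$ is within a factor $1\pm3\varepsilon$ of $f^{*2}/2$. The stated approximation would therefore separate the two cases. ∎

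## 5 Dynamics of learning

### 5.1 Convergence

We consider the conventional learning equation $dW/d\tau=\nabla\mathcal L(W)$, with exact response functions.

**Theorem 3.** *For compactly supported data, every trajectory converges. For Lebesgue almost every initial condition the limit is stable, so Theorem 1 and Corollary 1 apply to it. If $m\ge n$, the limit is a global maximum for every initial condition of rank $n$.*

*Proof.* The likelihood is nondecreasing along trajectories, so they are bounded by (2). Bounded gradient trajectories of a real analytic function converge to a critical point [20].

If a $C^1$ map has an everywhere invertible differential, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set [21]. Apply this to the time-one map of the flow. Its differential at a critical point is the exponential of the Hessian, so the limit is stable for almost every initial condition.

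Now let $m\ge n$. By (13), $dW/d\tau=G(\tau)W$ with $G=2\nabla F(WW^T)$, so the rank of $W$ is conserved. The symmetric matrix $G(\tau)$ has a limit $G_\infty$, and $G_\infty W_\infty=0$.

Suppose that $G_\infty$ has positive eigenvalues. Let $g$ be the least of them, and let $\Pi$ project on the sum of their eigenspaces. After some time $\tau_0$ we have $\|G-G_\infty\|\le g/4$. Since $W(\tau_0)$ has rank $n$, there is a vector $c$ such that $x(\tau)=W(\tau)c$ is a unit vector in the range of $\Pi$ at time $\tau_0$. Put $Q=|\Pi x|^2-|x-\Pi x|^2$. As long as $Q>0$,

$$
\frac{dQ}{d\tau}\ge2g|\Pi x|^2-\frac g2|x|^2\ge gQ.
$$

Thus $Q$ diverges, which contradicts boundedness. Hence $G_\infty\preceq0$. By concavity, every $J\succeq0$ satisfies $F(J)\le\mathcal L(W_\infty)+\frac12\operatorname{tr}(G_\infty J)\le\mathcal L(W_\infty)$. ∎

Theorem 3 gives no rate. A polynomial bound holds if gradient steps are supplemented with steps along directions of positive curvature. The proof is in Appendix B.

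**Proposition 3.** *Consider a rational dataset in the ball of radius $R\ge1$, and let $0<\eta<1$. In time polynomial in the input size, $m$, $R$ and $1/\eta$, local ascent finds a $W$ that satisfies (15) up to an additive error $\eta$ if $m\ge2$. If $m\ge n$, it satisfies $\mathcal L(W)\ge\mathcal L^*-\eta$.*

On the instances of Proposition 2, local ascent thus loses a fraction at most $3/(m-1)$ for $m\ge2$. Unless P = NP, no polynomial algorithm improves this order.

### 5.2 Condensation in the trained machine

We now describe the final state. Let $c_1\ge c_2\ge\dots$ be the eigenvalues of $C$, with $c_\alpha=0$ for $\alpha>n$.

**Theorem 4.** *Let $m\ge2$, assume $|s|^2\le\rho^2m$ on the data, and put $a_0=(1+\rho)^{-2}$. Let $1\le d\le m$ satisfy $a_0c_d>2$, and put $\bar c=\max(1,c_{d+1})$. At every stable point the following hold.*

1. *For $\alpha\le d$ we have $w_\alpha>0$ and*
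$$
a_0c_\alpha\le S_\alpha\le c_\alpha,\qquad w_1^2-w_\alpha^2\le\frac2{a_0c_\alpha}.
$$
*The squared distance from $u_\alpha$ to the span of the first $d$ eigenvectors of $C$ is at most $c_{d+1}/(a_0c_\alpha)$.*
2. *For $d<\alpha\le m$,*
$$
S_\alpha\le\bar c,\qquad w_1^2-w_\alpha^2\ge\frac{a_0c_1}{m\bar c}-\frac1m.
$$

*Proof.* We first bound the weights. Lemma 2, equation (5) and the bound $ta^2\le m$ give

$$
mw_1^2-2m\le\sum_\alpha\lambda_\alpha S_\alpha=\langle t\,a(t)\rangle_{\rm Data}\le\sqrt m\,\langle\sqrt t\rangle_{\rm Data}\le m\rho w_1.
$$

Hence $w_1\le\rho+2$, and $\sqrt{t/m}\le\rho(\rho+2)$ on the data. Lemma 1 gives $a_0\le a(t)\le1$. Therefore $a_0C\preceq M\preceq C$, and $a_0c_\alpha\le\mu_\alpha\le c_\alpha$.

By (12), $\mu_\perp\le2<\mu_d$. The first $d$ eigenvalues of $M$ must then come from (8). So $d\le r$, and $S_\alpha=\mu_\alpha$ for $\alpha\le d$. The upper bound on $w_1^2-w_\alpha^2$ follows from Lemma 2. If $v$ is a unit vector orthogonal to the first $d$ eigenvectors of $C$, the Cauchy–Schwarz inequality for $M$ gives

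$$
S_\alpha|v\cdot u_\alpha|=|v^TMu_\alpha|\le\sqrt{c_{d+1}S_\alpha}.
$$

This proves part 1.

For $d<\alpha\le r$, equation (8) gives $S_\alpha\le\mu_\alpha\le c_{d+1}$. For $\alpha>r$ we have $S_\alpha=S_m\le1$. Finally, Lemma 2 and $\sigma_1^2\le m$ give $S_1-S_\alpha\le(w_1^2-w_\alpha^2)\,mS_\alpha$. This proves part 2. ∎

Let $m\to\infty$ with $\rho$ fixed, $c_d$ of order $m$, and $c_{d+1}=O(1)$. Exactly $d$ modes then have macroscopic occupation, and they align with the principal subspace. Their squared singular values lie within $O(1/m)$ of each other, at a distance of order one from all the others. This is the spectral picture found numerically in [11, Section 5]. It holds at every stable point, and it does not require the ellipsoidal data used there. A related coalescence of condensed eigenvalues is derived in [8] for the fully visible model in the large-size limit.

## 6 Perspectives

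For this machine the worst case can be computed. Traps exist for some data exactly when $N_h<N_v$, and their depth is measured by a weight decay of order $1/N_h$. Within the model, we have not determined the exact value of $\gamma(n,m)$ for $m<n<2m$. Our dynamical results concern the end point of learning with exact gradients. They do not describe the order in which modes emerge, or the effect of short Markov chains.

Two extensions need new ideas. With trained biases, the partition function no longer depends on the singular values alone, so Step 1 of the proof fails. The same happens for the products of spheres with separate weights proposed at the end of [11], which interpolate towards the Ising RBM. Proposition 1 covers shared weights only. It would be interesting to know whether, with separate weights, the depth of the traps per hidden unit still vanishes as the dimension of each sphere grows.

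## Appendix A. Norm of a critical point

We prove (14). For $t>0$ put

$$
x=\sqrt{mt},\qquad q=t\,a(t)=\frac{xI_{\nu+1}(x)}{I_\nu(x)},\qquad\zeta=\frac{t\,b(t)}{a(t)}\in(0,1].
$$

We first bound $\zeta$ from below by comparing consecutive Bessel ratios, in the manner of Amos [22].

The identity in (4) reads $x^2=q(q+m-\zeta)$. Let $\tilde q=xI_{\nu+2}(x)/I_{\nu+1}(x)$. The recurrence $I_\nu-I_{\nu+2}=(m/x)I_{\nu+1}$ gives $x^2=q(m+\tilde q)$, so $\tilde q=q-\zeta$. Lemma 1 in dimension $m+2$, at the same $x$, gives $x^2\ge\tilde q(\tilde q+m+1)$. Therefore $\zeta(m+\tilde q)\ge\tilde q$, which implies

$$
\zeta\ge\frac q{m+1+q}.
$$

Let $B=\psi(t)-q/2$. Since $dq/dt=a(1-\zeta/2)>0$ and $dB/dt=a\zeta/4$,

$$
\frac{dB}{dq}=\frac\zeta{2(2-\zeta)}\ge\frac q{2(2m+2+q)}.
$$

Integrating from $q=0$ gives

$$
B\ge(m+1)\,h\Big(\frac q{2m+2}\Big),\qquad h(z)=z-\log(1+z).
$$

The function $h$ is convex and increasing on $[0,\infty)$.

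At a critical point, (5) gives $\langle q\rangle_{\rm Data}=\sum_\alpha\lambda_\alpha S_\alpha$. This sum is at least $\|W\|_F^2$ by Chebyshev's sum inequality, since $\lambda_\alpha$ and $S_\alpha$ are similarly ordered. It is also at least $2\Phi(W^TW)$, by convexity and $\Phi(0)=0$. Jensen's inequality now yields

$$
\mathcal L(W)\ge\langle B\rangle_{\rm Data}\ge(m+1)\,h\Big(\frac{\|W\|_F^2}{2m+2}\Big).
$$

For $y\ge0$ we have $h(y+\sqrt{2y})\ge y$, because $e^{\sqrt{2y}}\ge1+\sqrt{2y}+y$. So $h(z)\le y$ implies $z\le y+\sqrt{2y}$. Taking $y=\mathcal L(W)/(m+1)$ proves (14). ∎

## Appendix B. Approximately stable points

We prove Proposition 3. Let $0<\varepsilon\le m^{-2}$, and suppose that

$$
\|\nabla\mathcal L(W)\|_F\le\varepsilon^2,\qquad\mathcal L''[X]\le\varepsilon\|X\|_F^2\quad\text{for all }X. \tag{19}
$$

**The bound at such a point.** We repeat the proof of Theorem 1. Now $r$ is the number of $w_\alpha>\varepsilon$, and $V$ is the orthogonal complement of the columns of $U=(u_1,\dots,u_r)$. Let $\mu_\perp$ be the largest eigenvalue of the compression of $M$ to $V$, or zero if $V=\{0\}$.

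By (5), $\|MU-U\operatorname{diag}(S_1,\dots,S_r)\|_F\le\varepsilon$. Hence $M$ is within $2\varepsilon$, in operator norm, of the direct sum of $\operatorname{diag}(S_1,\dots,S_r)$ and this compression. Weyl's inequality gives $\mu_\alpha-S_\alpha\le\delta_\alpha+2\varepsilon$.

A unit vector $v\in V$ satisfies $|W^Tv|\le\varepsilon$. For $X=ve_\alpha^T$, the variance in (6) is thus at most $m^2\varepsilon^2\le\varepsilon$. So (10) becomes $\delta_\alpha\le\beta_\alpha+2\varepsilon$, and we still have $\sum_\alpha\beta_\alpha\le\mu_\perp$. For $m\ge2$ it follows that

$$
\mu_\perp\le\frac{m(1+2\varepsilon)}{m-1},\qquad\frac1m\sum_\alpha\delta_\alpha\le\frac1{m-1}+4\varepsilon.
$$

By (7) and Chebyshev's sum inequality,

$$
\mathcal L(W')-\mathcal L(W)\le\frac12\Big(\frac1{m-1}+6\varepsilon\Big)\|W'\|_F^2+\frac{\varepsilon^2}2\|W\|_F. \tag{20}
$$

If $m\ge n$, then either $V=\{0\}$, or $w_m\le\varepsilon$ and hence $\beta_m\le R^4\varepsilon^2$. Since $\delta_\alpha\le\delta_m$, inequality (20) then holds with $R^4\varepsilon^2$ in place of $1/(m-1)$.

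By (2), the set $\{\mathcal L\ge0\}$ lies in the ball $\|W\|_F\le2\sqrt mR$. Take for $W'$ a global maximum and use (14). It then suffices to find a point of this set satisfying (19), with $1/\varepsilon$ polynomial in $m$, $R$ and $1/\eta$.

**Finding such a point.** We use the standard combination of gradient and curvature steps, as in [15]. Along unit directions, the second and third derivatives of $\mathcal L$ are sums of cumulants of $s^TX\sigma$, $\sigma^TW^TX\sigma$ and $|X\sigma|^2$. On the ball of radius $2\sqrt mR+1$ they are therefore bounded by some $\Lambda\ge1$ that is polynomial in $m$ and $R$. Start from $W=0$ and iterate as follows.

- If $\|\nabla\mathcal L\|_F>\varepsilon^2/2$, move a distance $\varepsilon^2/(2\Lambda)$ along the gradient. This gains at least $\varepsilon^4/(8\Lambda)$.
- Otherwise, if some unit direction has curvature above $\varepsilon/2$, move a distance $\varepsilon/\Lambda$ along it, with the sign that makes the slope nonnegative. This gains at least $\varepsilon^3/(12\Lambda^2)$.
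- Otherwise stop.

Since $\mathcal L^*\le R^2/2$, the number of steps is polynomial. The margins allow inverse polynomial errors in the derivatives and in the iterates.

It remains to evaluate the likelihood. With $(\cdot)_k$ the rising factorial,

$$
e^{\psi(t)}=\sum_{k\ge0}\frac{(mt/4)^k}{k!\,(m/2)_k},\qquad
e^{\Phi(K)}=\sum_{k\ge0}\frac{(m/2)^k}{(m/2)_k}\,[z^k]\det(I-zK)^{-1/2}.
$$

The second formula follows by writing $\sigma$ as a normalized Gaussian vector. It is the counterpart, for a general spectrum, of the urn sum in [11]. For $K\succeq0$ all terms are nonnegative and both sums are at least one. The $k$th terms are at most $(t/2)^k/k!$ and $(m\|K\|/2)^k/k!$ respectively. Thus polynomially many terms give $\mathcal L$ to any inverse polynomial accuracy, and finite differences give its gradient and Hessian. ∎
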